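# When Can a Continuous Generative Flow Network Be Balanced?

Claude

*Autonomous unpublished manuscript*

## Abstract

The theory of continuous generative flow networks (GFlowNets) guarantees correct sampling when a balance loss is zero. On a finite graph, zero loss is always attainable. In a continuous space, a policy is a network followed by a parametric *head*, such as a mixture of Gaussian, von Mises or Beta densities. We prove that zero loss is then almost never attainable. For any real-analytic heads, arbitrary measurable networks and any number of steps, almost every reward admits no balanced flow. This holds for transitions with densities and for singular additive steps, such as steps along lines or arcs. For fixed-length samplers with bounded head outputs, there is an error floor that neither depth nor network size can lower. For transitions with densities we find the exact capacity: $r$ forward and $s$ backward outputs can fit at most $(r+1)(s+1)$ parameters of the reward.

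Discrete actions on a continuous space behave in the opposite way. A finite set of measure-preserving moves realizes every reward with bounded logarithm exactly if and only if it is an expander. On every torus of dimension at least three, 73 fixed linear moves suffice. The number of steps is linear in the oscillation of the log-reward and independent of the dimension, which is optimal up to a constant.

## 1 Introduction

GFlowNets (Bengio et al., 2021) learn to sample from an unnormalized reward by making a forward policy agree with a backward policy. Lahlou et al. (2023) extended them to continuous and hybrid spaces. They proved that if the detailed balance (DB) and reward-matching losses vanish, or the trajectory balance (TB) loss vanishes, then the forward policy samples the target.

Whether this hypothesis can be met was left open. On a finite graph it always can, since a softmax represents any positive distribution on the children of a state. In a continuous space the policy at each state must lie in a finite-dimensional family. Lahlou et al. observed that this matters: their Beta mixtures could not match a uniform backward policy, and learning the backward policy helped. One may hope that enough steps, large enough networks and a learned backward policy make up for a simple head. A count of unknowns supports this hope, because the networks supply many free functions of the state and the reward is only one.

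We show that the hope is false for continuous actions and true for suitable discrete actions. Our **negative results** are:

- Almost no reward can be realized with analytic heads (Theorem 1).
- The realizable rewards have at most $(r+1)(s+1)$ parameters, whatever the depth, and this is sharp (Theorem 2).
- Under diffusion scaling, no such head converges faster than polynomially in the number of steps (Theorem 3).

Our **positive results** characterize the finite sets of moves that realize all rewards exactly. For rewards with bounded logarithm the criterion is expansion, and we obtain the optimal depth (Theorem 4 and Corollary 1). For smooth rewards and translations it is a Diophantine condition (Theorem 5).

§2 reviews earlier work, §3 states the results, and §4 applies them to existing models. All proofs are in the appendices.

## 2 Background and related work

### 2.1 Compatible conditional distributions

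A balanced step is a joint distribution whose two conditionals lie in prescribed families. Arnold and Strauss (1991) determined these distributions when both families are exponential. The equation is then linear after taking logarithms. Shekhovtsov et al. (2022) used this to describe the variational autoencoders with a tight bound, and proved a stability result on finite spaces. Dai and Wipf (2019) showed that the bound can become tight in a limit where the variances tend to zero.

The linear argument does not apply to mixtures, to flow-based heads, or to singular transitions. Theorems 1 and 2 cover these cases, and show that some degeneration like that of Dai and Wipf is unavoidable. We use the idea that finitely many evaluations identify a member of an analytic family, which appears in Sontag (2002). The count in Theorem 2 is a nonlinear analogue of the dimension formula for a tensor product.

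### 2.2 Expressivity of GFlowNets

On finite acyclic graphs, every backward policy has a matching forward policy (Bengio et al., 2023). For diffusion samplers, Gritsaev et al. (2025) found empirical gains from learning the means and variances of both policies. Recent theory relates small losses to accurate sampling (Hu et al., 2026; Brunswic, 2026). Our question is how small the loss can be.

**On earlier universality results.** The closest work to our positive results is that of Brunswic et al. (2025). They introduced flows built from finitely many transformations of a continuous space, and proved approximate universality under a mixing condition. Brunswic (2026, Theorem 8) extends this to $L^p$ and obtains exact balance under summable mixing in $L^\infty$. These flows have cycles, and their trajectory lengths are unbounded. The $L^\infty$ hypothesis also fails for every finite set of measure-preserving moves on an atomless space, because the $n$-step neighborhood of a small enough set is still small. Theorem 4 gives exact balance in a bounded number of steps, under a condition that is also necessary.

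Combining expansion with a Hall-type condition is familiar from measurable equidecomposition (Grabowski et al., 2022). Our dimension-free moves follow the matrix-ring construction of Kassabov (2007). Theorem 5 uses the classical small-divisor solution of the cohomological equation.

## 3 A theory of realizability

### 3.1 Practical summary

| States | Actions | Head | Rewards realized exactly |
|---|---|---|---|
| Finite | Discrete | Softmax | All positive rewards (known) |
| Continuous | With a density, fixed length | Any analytic head | At most $(r+1)(s+1)$ parameters (Thm. 2) |
| Continuous | With a density, or atomless additive steps; stopping allowed | Any analytic head | Almost none (Thm. 1) |
| Continuous | Finitely many expanding moves | Softmax | All with bounded logarithm (Thm. 4) |
| Torus | Diophantine translations | Softmax | All smooth positive rewards (Thm. 5) |

In the negative results, the networks are arbitrary measurable functions. The obstruction therefore comes from the heads alone. Paragraphs marked (⋆) are explanatory.

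### 3.2 Edge laws and heads

All spaces are standard Borel and all maps are Borel. A reward is a function $R\ge0$ on a probability space $(X,\nu)$ with $0<Z=\int R\,d\nu<\infty$. We write $\rho=R/Z$.

Let $P$ be the law of a forward trajectory. Let $Q$ be the law obtained by drawing the terminating state from $\rho$ and running the backward policy. A GFlowNet **realizes** $R$ if $P=Q$, which is what zero TB loss, or zero DB and reward-matching losses, enforce. We do not impose the continuity axioms of Lahlou et al., since $P=Q$ gives correct sampling without them.

We write $\|P-Q\|$ for the $L^1$ distance. By Pinsker's inequality, both KL divergences are at least $\|P-Q\|^2/2$.

**Definition 1 (Continuous edge law).** An edge law is a probability measure $\nu(dy)\kappa(y,dx)$ on pairs $(x,y)\in X'\times X$. Its first marginal is denoted $\nu'$. It is *continuous* if it has one of two types.

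- **(D)** The law is the product $\nu'\otimes\nu$, and $\nu$ has no atoms.
- **(T)** $X'=X=\mathbb T^d$, $\nu$ is uniform, and $x=y-a$, where $a$ is independent of $y$ and has an atomless law $\lambda$.

**Definition 2 (Heads).** A *forward head with $r$ outputs* is a function $f(\theta;x,y)\ge0$ that is real-analytic in $\theta\in\mathbb R^r$ and is a probability density with respect to the conditional law of $y$ given $x$. A *backward head with $s$ outputs* is a function $g(\vartheta;x,y)\ge0$ that is real-analytic in $\vartheta\in\mathbb R^s$ and is a probability density with respect to $\kappa(y,dx)$. At a state with no available move, the head is identically zero instead. The policies are
$$f(\theta(x);x,y)\qquad\text{and}\qquad g(\vartheta(y);x,y),$$
where $\theta(\cdot)$ and $\vartheta(\cdot)$ are arbitrary.

(⋆) The edge law plays the role of the reference kernel. Heads may vanish and need no regularity in $(x,y)$. Type (D) thus covers transitions with Lebesgue or Riemannian densities. Type (T) covers steps along coordinate lines, arcs or spheres, also in a bounded Euclidean domain, which can be embedded in a torus. Finite mixtures of Gaussian, von Mises, Beta or Student densities are heads. So are conditional normalizing flows of fixed size with analytic layers.

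**Definition 3 (Architectures).**

1. In a *fixed-length* GFlowNet, trajectories are $s_0\to x_1\to\dots\to x_T$ for some $T\ge2$. The last transition $(x_{T-1},x_T)\in X'\times X$ uses the heads $f,g$. The depth, the earlier state spaces and the earlier policies are unrestricted.
2. In a GFlowNet *with stopping*, $X'=X$, the edge law is symmetric, and the noninitial states are $X\times\{1,\dots,L\}$. The first state $(y,k)$ has density $f_{0k}(\theta_0;y)$, analytic in $\theta_0$. From $(x,l)$ the sampler stops with an arbitrary state-dependent probability. Otherwise it moves to $(y,k)$ with density $f_{lk}(\theta_l(x);x,y)$. From $(y,k)$ the backward policy returns to $s_0$ with an arbitrary state-dependent probability. Otherwise it moves to $(x,l)$ with density $g_{lk}(\vartheta_k(y);x,y)$. These heads are normalized jointly over the point and the layer. Trajectory lengths are bounded, and $R$ may be split among the layers in any way.

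For fixed-length GFlowNets with given heads, the **error floor** is
$$\varepsilon_M(R)=\inf\|P-Q\|.$$
The infimum runs over all depths, all earlier policies, and all output maps $\theta,\vartheta$ with entries in $[-M,M]$.

**Definition 4 (Nondegenerate random reward).** A jointly measurable random reward is *nondegenerate* if there is a set $X_0$ with $\nu(X_0)>0$ such that $(R(y_1),\dots,R(y_n))$ has a Lebesgue density for all $n$ and all distinct $y_1,\dots,y_n\in X_0$.

An example on a compact domain is the exponential of a continuous Gaussian process with strictly positive definite covariance. Such rewards can be real-analytic, so the results below do not rely on roughness.

### 3.3 Continuous actions

**Theorem 1 (Almost no reward is realizable).** *Fix a continuous edge law and the heads. For a nondegenerate random reward $R$, the following hold almost surely.*

1. *No GFlowNet with stopping realizes $R$.*
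2. *No fixed-length GFlowNet realizes $R$, and $\varepsilon_M(R)>0$ for every $M$.*

Countably many architectures can be excluded at once, for example all numbers of layers and of mixture components.

For transitions with densities, the amount of freedom can be counted exactly. A *regular $n$-parameter family* is a family of rewards $(R_c)_{c\in U}$, with $U\subset\mathbb R^n$ open, that is $C^1$ in $c$ and satisfies, for each $c$,
$$\det\big(\partial R_c(y_j)/\partial c_k\big)_{j,k\le n}\ne0\quad\text{for }\nu^{\otimes n}\text{-almost every }(y_1,\dots,y_n).$$

**Theorem 2 (Exact capacity).** *Fix an edge law of type (D) and heads with $r$ and $s$ outputs. If $(R_c)$ is a regular $n$-parameter family with*
$$n>(r+1)(s+1),$$
*then conclusion 2 of Theorem 1 holds for Lebesgue-almost every $c$. The bound is sharp: for Gaussian forward heads and every $s$, there are an edge law and a backward head that realize a whole regular family with $n=(r+1)(s+1)$.*

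(⋆) The number $(r+1)(s+1)$ is the parameter count of an unnormalized mixture of $s+1$ forward heads. In this sense, a GFlowNet of any depth and any network size has no more exact capacity than that mixture.

In diffusion samplers the step size shrinks with the depth, so the error can tend to zero. The next theorem limits the rate. Let $\lambda$ be an atomless probability measure on $\mathbb R^d$. Let $f(\theta;a)$ and $g(\vartheta;a)$ be probability densities with respect to $\lambda$, analytic in the outputs. Restrict the outputs to $[-M,M]$, and assume that each moment of $|a|$ is bounded over this range. A fixed-length GFlowNet on $\mathbb T^d$ has *diffusion scaling* if its last transition is
$$y=x+T^{-1/2}a,$$
with $a$ drawn from $f(\theta(x);\cdot)$ going forward and from $g(\vartheta(y);\cdot)$ going backward.

**Theorem 3 (Every head has finite order).** *Let $\log R=\sum_k b_k\zeta_k\phi_k$, where $(\phi_k)$ is the real Fourier basis of $\mathbb T^d$, the $\zeta_k$ are independent standard Gaussians, $b_k>0$, and $\sum_k b_k<\infty$. There is a finite $\beta$, depending only on $(\lambda,f,g,M)$, such that almost surely, for all large $T$, every depth-$T$ GFlowNet with diffusion scaling satisfies*
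$$\|P-Q\|\ge T^{-\beta}.$$

### 3.4 Discrete actions

Let $\nu$ be atomless. A *move set* consists of $K\ge2$ measure-preserving bijections $\tau_1,\dots,\tau_K$ of $X$. We require that it contain the identity and be closed under inverses. The associated GFlowNet draws $x_0\sim\nu$ and then makes $T$ moves. Both policies are softmax distributions on the $K$ moves, with logits depending on the state and the time.

Put $\mathcal NA=\bigcup_k\tau_kA$. The *expansion* of the move set is
$$h=\inf_{0<\nu(A)\le1/2}\frac{\nu(\mathcal NA\setminus A)}{\nu(A)}.$$
Write $\Omega(R)=\operatorname{ess\,sup}\log R-\operatorname{ess\,inf}\log R$.

**Theorem 4 (Exact universality is expansion).**

1. *If $h>0$, every reward with $\Omega(R)<\infty$ is realized, with bounded logits, at depth*
$$T=2\left\lceil\frac{\Omega(R)+\log2}{\log(1+h)}\right\rceil .$$
2. *If $h=0$, some reward with $\Omega(R)<\infty$ is not realized at any depth.*
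3. *For every move set and every $\Omega>0$, some reward with $\Omega(R)=\Omega$ requires $T\ge(\Omega-\log2)/\log K$.*

**Corollary 1 (Dimension-free depth).** *There is an absolute constant $C$ such that, for every $d\ge3$, an explicit set of at most 73 matrices in $\mathrm{SL}_d(\mathbb Z)$ realizes every reward on $\mathbb T^d$ with $\Omega(R)<\infty$ at depth at most $C(1+\Omega(R))$.*

(⋆) Here a larger network does remove the error. Bounded logits on a torus can be approximated in $L^2$ by uniformly bounded continuous functions, and hence by neural networks. The TB residual is at most twice the sum of the logit errors along the trajectory. Any training policy has trajectory density at most $K^T$ relative to uniformly random moves. So the TB loss tends to zero at fixed depth with bounded outputs.

The last theorem shows that the word "atomless" cannot be removed from type (T). Write $\|t\|_{\mathbb Z}$ for the distance from $t$ to the nearest integer.

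**Theorem 5 (Translations).** *The translations by $0,\pm a_1,\dots,\pm a_m$ realize every positive $C^\infty$ reward on $\mathbb T^d$ if and only if there are $c,\gamma>0$ with*
$$\max_i\|k\cdot a_i\|_{\mathbb Z}\ge c|k|^{-\gamma}\qquad\text{for all }k\in\mathbb Z^d\setminus\{0\}.\tag{1}$$
*In that case the logits can be taken smooth. In particular, for almost every $a$, the three moves $0,\pm a$ suffice.*

## 4 Applications

### 4.1 The quarter-circle environment

In the synthetic environment of Lahlou et al. (2023), the sampler starts in a quarter-disc. It then repeatedly stops or takes a step of fixed length, with an angle drawn from a Beta mixture. This is a GFlowNet with stopping of type (T), with $L=1$ and $\lambda$ uniform on a circle. By Theorem 1, almost every reward on the square is unrealizable, for every number of mixture components and even with a learned backward policy.

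### 4.2 Stochastic control on a torus

Their torus experiment uses five von Mises components for each of two angles, so we may take $r=s=30$. By Theorem 2 the capacity is at most $31^2=961$. Rewards whose logarithm is a trigonometric polynomial of degree at most 16 in each angle form a regular family with $33^2=1089$ parameters. Almost none of them is realized by these heads at any depth. By Theorem 5, all of them are realized with three discrete moves.

### 4.3 Variational autoencoders and Markov chain proposals

A variational autoencoder with an arbitrary prior is a fixed-length GFlowNet. The shortfall of its expected evidence lower bound from the ideal value is $\mathrm{KL}(Q\|P)$. For analytic encoder and decoder families with outputs bounded by $M$, this is at least $\varepsilon_M(R)^2/2$, which is positive for almost every data density.

Similarly, consider a Metropolis–Hastings proposal $f(\theta(x);x,y)$ over a symmetric continuous edge law. Take $g(\vartheta;x,y)=f(\vartheta;y,x)$, $\vartheta=\theta$ and $x_1\sim\rho$. The stationary rejection rate is then $\|P-Q\|/2$. For almost every target, no learned proposal with an analytic head is rejection-free.

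## 5 Conclusion

With the usual continuous heads, the zero-loss hypothesis of continuous GFlowNet theory fails for almost every reward. With expanding discrete moves it can be met for every reward with bounded logarithm, at optimal depth.

Some limits should be stated. Our positive results concern the existence of policies, and we do not bound the size of the networks or analyze training. The exponent in Theorem 3 is not explicit. With unbounded outputs, the infimum of the loss may be zero without being attained. Analyticity matters, since the uniform heads with moving endpoints used in slice sampling (Neal, 2003) balance every unimodal density on the line. Singular noncommutative steps, and samplers that mix discrete and continuous moves in the same transition, remain to be classified.

## A Additional notation and definitions

### A.1 Results used without proof

Besides textbook analysis, we use three facts.

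**(F1)** The ring of germs of real-analytic functions along a closed cube is Noetherian (Frisch, 1967).

**(F2)** If $\Delta\ge0$ is continuous and subanalytic on $[0,1]^n$ and its zero set is Lebesgue-null, then for some $C$,
$$\operatorname{vol}\{\Delta\le t\}\le Ct^{1/C}\quad\text{for all }t>0.$$
This combines two results in Bierstone and Milman (1988). The Łojasiewicz inequality bounds the distance to the zero set by a multiple of a power of $\Delta$. The uniformization theorem writes the zero set as an analytic image of a compact manifold of dimension below $n$, so its $t$-neighborhood has volume $O(t)$ for small $t$.

**(F3)** For a finitely generated associative ring $\mathcal R$ with unit, the group $\mathrm{EL}_3(\mathcal R)$ generated by elementary matrices has property (T) (Ershov and Jaikin-Zapirain, 2010). Thus, for each finite generating set $S$, there is $c_0>0$ such that
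$$c_0\|\varphi-\Pi\varphi\|\le\max_{\tau\in S}\|\tau\varphi-\varphi\|$$
in every unitary representation. Here $\Pi$ is the projection onto the invariant vectors.

### A.2 Analytic systems

Fix a continuous edge law. An *analytic system* consists of maps
$$F(\omega;x,y)\in\mathbb R^m,\qquad G(\xi;x,y)\in\mathbb R^m,\qquad V(\xi;y)\in\mathbb R,$$
analytic in $\omega\in\mathbb R^p$ and $\xi\in\mathbb R^q$, such that for every $y$,
$$G(\xi;\cdot,y)=G(\xi';\cdot,y)\quad\kappa(y,\cdot)\text{-a.e.}\quad\Longrightarrow\quad V(\xi;y)=V(\xi';y).\tag{2}$$

The system *attains* $R$ if there are sequences of maps $\omega_n(x)$ and $\xi_n(y)$, tight under $\nu'$ and $\nu$ respectively, such that
$$F(\omega_n(x);x,y)-G(\xi_n(y);x,y)\to0,\qquad V(\xi_n(y);y)\to R(y)\tag{3}$$
in probability under the edge law.

A *star* is a tuple $(y;x_1,\dots,x_N)$. In a *random star*, $y\sim\nu$ and the $x_i$ are independent draws from $\kappa(y,\cdot)$. A star is *$M$-determining* if, for all $\xi,\xi'\in[-M,M]^q$,
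$$G(\xi;x_i,y)=G(\xi';x_i,y)\text{ for all }i\le N\quad\Longrightarrow\quad V(\xi;y)=V(\xi';y).$$

We record a point of measurability once. Suppose a nonnegative function is Borel in some data and continuous in a parameter ranging over a compact set. Its minimum is an infimum over a countable dense set, so the data for which it has a zero form a Borel set. By countable unions, the same holds for $\sigma$-compact parameter sets. This shows that the sets of determining stars and of solvable vectors used below are Borel.

## B Additional lemmas and propositions

**Lemma 1.** *For every $M$, the probability that a random star is $M$-determining tends to 1 as $N\to\infty$.*

*Proof.* Fix $y$ and draw an infinite sequence $x_1,x_2,\dots$. The map $x\mapsto G(\cdot;x,y)$ takes values in the separable space $C([-M,M]^q;\mathbb R^m)$. Almost surely, the samples are dense in the support of its law. In that case, if $G(\xi;x_i,y)=G(\xi';x_i,y)$ for all $i$, the same equality holds for almost every $x$. By (2), $V(\xi;y)=V(\xi';y)$.

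By (F1), the ideal generated by the components of all the differences $G(\xi;x_i,y)-G(\xi';x_i,y)$ on $[-M,M]^{2q}$ is generated by finitely many of them. Hence, almost surely, some finite initial segment is determining. The events increase with $N$, and integrating over $y$ finishes the proof. ∎

**Lemma 2.** *For each $M$-determining star there is a countable list of analytic functions $\Phi$ on open subsets of $\mathbb R^{mN}$, each depending on at most $q$ coordinates, such that every $\xi\in(-M,M)^q$ satisfies*
$$V(\xi;y)=\Phi\big((G(\xi;x_i,y))_{i\le N}\big)$$
*for some $\Phi$ in the list.*

*Proof.* Call the scalar components $G_1,\dots,G_{mN}$. We prove the claim for $\xi$ in any analytic submanifold $W$ of the open cube, by induction on $\dim W$. Dimension zero is immediate. Since $W$ is a countable union of connected charts, we may assume that it is one such chart.

Let $k\le q$ be the maximal rank of the Jacobian of $(G_1,\dots,G_{mN})$ on $W$. If $k=0$, all the $G_l$ are constant on $W$, and so is $V$. Otherwise choose a $k\times k$ minor that is not identically zero.

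Near a point where this minor is nonzero, the constant rank theorem gives a coordinate box in which $k$ of the $G_l$ are coordinates and all the $G_l$ are functions of those $k$. Since the star is determining, $V$ is also a function of those $k$ coordinates, and this function is analytic. Countably many such boxes cover the set where the minor is nonzero.

At a zero of the minor, its order of vanishing is some finite $j\ge1$. Some derivative of order $j-1$ then vanishes at the point and has nonzero gradient there. So the zero set lies in countably many analytic submanifolds of smaller dimension, to which the induction hypothesis applies. ∎

A *configuration of degree $N$* is a finite bipartite graph with parts $I$ and $J$, together with random points $z=((x_i)_{i\in I},(y_j)_{j\in J})$. We require that each $x_i$ have law $\nu'$, that the $y_j$ be almost surely distinct, and that each $y_j$ with its neighbors form a random star of size $N$.

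**Lemma 3.** *For every $N$, there are configurations of degree $N$ with $|I|/|J|$ arbitrarily small.*

*Proof.* In type (D), take the complete bipartite graph with $|I|=N$ and $|J|=D$, with all points independent.

In type (T), let $I$ and $J$ consist of the subsets of $\{1,\dots,D\}$ of sizes $N-1$ and $N$, joined by inclusion. Draw $x_*\sim\nu$ and $a_1,\dots,a_D\sim\lambda$ independently, and place the vertex $S$ at
$$x_*+\sum_{i\in S}a_i .$$
For $S\in J$, the point $y_S$ is uniform and independent of the $a_i$, and its neighbors are $y_S-a_i$ for $i\in S$. So it forms a random star. If $S\ne S'$ and $i\in S\setminus S'$, the equality $y_S=y_{S'}$ fixes $a_i$ given the other variables. This has probability zero because $\lambda$ is atomless. Finally, $|I|/|J|=N/(D-N+1)$.

In both cases, let $D\to\infty$. ∎

Fix a set $X_0$ with $\alpha=\nu(X_0)>0$, an integer $M$, and a configuration. A vector $v\in\mathbb R^J$ is *solvable at $z$* if there is a subset $J'\subset J$ with $|J'|\ge\alpha|J|/4$ such that:

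- for each $j\in J'$, $y_j\in X_0$ and the star of $y_j$ is $M$-determining;
- there are $\omega_i\in\mathbb R^p$ and $\xi_j\in(-M,M)^q$ with $F(\omega_i;x_i,y_j)=G(\xi_j;x_i,y_j)$ and $v_j=V(\xi_j;y_j)$ for all $j\in J'$ and all neighbors $i\sim j$.

By Lemma 2, a solvable vector satisfies
$$v_j=\Phi_j\big((F(\omega_i;x_i,y_j))_{i\sim j}\big)\qquad(j\in J'),\tag{4}$$
where $\Phi_j$ comes from a countable list depending only on $z$ and $j$.

(⋆) Equation (4) is the heart of the argument. The backward outputs have been eliminated. Many values of the reward are now functions of the forward outputs at a much smaller number of states.

**Lemma 4.** *If the system attains $R$, there are $M$ and $N$ such that, for every configuration of degree $N$, the vector $(R(y_j))_{j\in J}$ is solvable with positive probability.*

*Proof.* Call a star *$n$-good* if it is $M$-determining, $y\in X_0$, and $|\xi_n(y)|_\infty\le M-1$. By tightness and Lemma 1, we can choose $M$, and then $N$, so that a random star is $n$-good with probability at least $\alpha/2$ for every $n$.

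In a configuration of degree $N$, the fraction of $n$-good stars lies in $[0,1]$ and has mean at least $\alpha/2$. It is therefore at least $\alpha/4$ with probability at least $\alpha/4$. By tightness, there is $M'$ such that $\max_i|\omega_n(x_i)|\le M'$ with probability at least $1-\alpha/8$, for every $n$. Both events hold together with probability at least $\alpha/8$. Consequently, with probability at least $\alpha/8$ they hold together for infinitely many $n$.

We may assume, by passing to a subsequence at the outset, that (3) holds almost surely on every edge. For $z$ in the event just described, choose a further subsequence along which the set $J'$ of good stars is constant and the bounded vectors $\omega_n(x_i)$ and $\xi_n(y_j)$, $j\in J'$, converge. By continuity, the limits show that $(R(y_j))_j$ is solvable. ∎

**Proposition 1.** *Almost surely, a given analytic system does not attain a nondegenerate random reward.*

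*Proof.* Take $X_0$ from Definition 4. For each $M$ and $N$, Lemma 3 provides a configuration of degree $N$ with $p|I|<\alpha|J|/4$. Fix $z$ with distinct $y_j$, and fix an eligible $J'$.

By (4), the restrictions to $J'$ of the vectors that are solvable using $J'$ lie in countably many analytic images of open subsets of $\mathbb R^{p|I|}$. Since $p|I|<|J'|$, they form a Lebesgue-null set. By nondegeneracy, $(R(y_j))_j$ is solvable at $z$ with probability zero over $R$.

By Fubini's theorem, almost every $R$ has the following property: for all $M$ and $N$, its vector of values is solvable only for a null set of $z$. Lemma 4 shows that such an $R$ is not attained. ∎

## C Proofs of results in the main text

### C.1 Theorem 1

*Fixed length.* Consider the system with $\omega=(u,\theta)$, $\xi=(v,\vartheta)$ and
$$F=u\,f(\theta;x,y),\qquad G=v\,g(\vartheta;x,y),\qquad V=\int G\,\kappa(y,dx).\tag{5}$$
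Here $p=r+1$, $q=s+1$ and $m=1$. Depending on $y$, the function $V$ equals $v$ or $0$. It is therefore analytic, and (2) holds.

Given a fixed-length GFlowNet, let $u$ be $Z$ times the density of the part of the $P$-law of $x_{T-1}$ that is absolutely continuous with respect to $\nu'$. Passing to the last edge, and then to absolutely continuous parts, cannot increase the $L^1$ distance. Hence
$$\int\big|u(x)f(\theta(x);x,y)-R(y)g(\vartheta(y);x,y)\big|\,\nu(dy)\kappa(y,dx)\le Z\|P-Q\|,\qquad\int u\,d\nu'\le Z.\tag{6}$$

Take $v=R$. If $P=Q$, a constant sequence shows that the system attains $R$. If $\varepsilon_M(R)=0$, a minimizing sequence shows the same, since its outputs are bounded and the functions $u$ are tight by Markov's inequality. Proposition 1 excludes both cases almost surely.

*With stopping.* Suppose $P=Q$. Let $u_l(x)$ be $Z$ times the $\nu$-density of the expected number of moves out of $(x,l)$, not counting stops. Let $v_k(y)$ be the corresponding quantity for moves into $(y,k)$, not counting the first step. These densities exist because the first step has a density and the edge law is symmetric.

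Computing the flow along an edge under $P$ and under $Q$ gives
$$u_l(x)f_{lk}(\theta_l(x);x,y)=v_k(y)g_{lk}(\vartheta_k(y);x,y)\quad\text{a.e.}\tag{7}$$
Let both $\omega$ and $\xi$ range over tuples $(Z,\theta_0,(u_l,\theta_l,v_l,\vartheta_l)_{l\le L})$, and put
$$F=\Big(Z,\ \theta_0,\ \big(u_lf_{lk}(\theta_l;x,y)\big)_{l,k},\ \big(v_kg_{lk}(\vartheta_k;y,x)\big)_{l,k}\Big),$$
$$G=\Big(Z,\ \theta_0,\ \big(v_kg_{lk}(\vartheta_k;x,y)\big)_{l,k},\ \big(u_lf_{lk}(\theta_l;y,x)\big)_{l,k}\Big),$$
$$V=Z\sum_kf_{0k}(\theta_0;y)+\sum_{l,k}\int\big[v_kg_{lk}(\vartheta_k;x,y)-u_lf_{lk}(\theta_l;y,x)\big]\kappa(y,dx).$$

Because the heads are normalized, the last sum is a linear function of the $u_l$ and $v_k$ alone. So $V$ is analytic, and (2) holds by its form. Evaluate $\omega$ at $x$ and $\xi$ at $y$. Then $F=G$ almost everywhere, by (7) and the symmetry of the edge law. Also $V=R$, since the terminating flow is the inflow minus the continuing outflow. The system attains $R$, which Proposition 1 excludes almost surely. ∎

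### C.2 Theorem 2

By the preceding proof, it suffices to show that system (5) attains $R_c$ only for a null set of $c$. Take $X_0=X$. For each $M$ and $N$, use the complete bipartite configuration with $|I|=N$ and $|J|=4n2^N$.

If $v$ is solvable at $z$, then (4) holds for at least $n2^N$ indices $j$. Since $m=1$, each $\Phi_j$ involves at most $q$ elements of $I$. By the pigeonhole principle, $n$ of the indices involve the same subset $I_0$, with $|I_0|\le q$. The corresponding $n$ entries of $v$ are an analytic function of $(\omega_i)_{i\in I_0}$, which has at most $pq<n$ coordinates. They therefore lie in a null subset of $\mathbb R^n$ that depends only on $z$ and the chosen indices.

Let $\mathcal B$ be the Borel set of pairs $(z,c)$ such that $(R_c(y_j))_j$ is solvable at $z$ and the Jacobian of $c\mapsto(R_c(y_j))_j$ is nonsingular on every $n$-element subset of $J$. By the inverse function theorem, the section of $\mathcal B$ at each $z$ is null in $c$. So, for almost every $c$, the section at $c$ is null in $z$.

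By regularity, for each $c$ the Jacobian condition holds for almost every $z$. Thus, for almost every $c$ and all $M,N$, the vector of values of $R_c$ is solvable with probability zero. By Lemma 4, $R_c$ is not attained.

For sharpness, take $X'=\{0,\dots,s\}$, $T=2$, a Gaussian forward head, and a softmax backward head with $s$ free logits. Every reward
$$R(y)=\sum_{i=0}^su_if(\theta_i;y),\qquad u_i>0,$$
is realized by choosing $i$ with probability proportional to $u_i$ and using the posterior as the backward policy. This family has $(r+1)(s+1)$ parameters. When the components are distinct, the parameter derivatives are linearly independent, because polynomial multiples of distinct Gaussian densities are. The Jacobian determinant is then a nonzero analytic function of $(y_1,\dots,y_n)$, up to positive factors coming from the reference density. So the family is regular. ∎

### C.3 Theorem 3

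We may assume $M\ge1$ when choosing determining stars. Lemmas 1 and 2 apply without change to $G=v\,g(\vartheta;a)$ and $V=v$, with actions $a_i\sim\lambda$ in place of edges. Choose $N$ so that $N$ independent actions are $(M+1)$-determining with probability at least $0.9$. Take the subset graph of Lemma 3 with $(r+1)|I|<|J|/2$, and put $n=|J|$. None of these choices depends on $T$.

*Step 1: nearly solvable vectors have small volume.* For $\mathbf a=(a_1,\dots,a_D)$ and $v\in[0,1]^J$, let
$$\Delta_{\mathbf a}(v)=\min\sum_{S\in J}\sum_{i\in S}\big|u_{S\setminus i}\,f(\theta_{S\setminus i};a_i)-v_S\,g(\vartheta_S;a_i)\big|.$$
The minimum runs over $u\in[0,10|I|]^I$ and over the permitted outputs. For fixed $\mathbf a$, this function is continuous and subanalytic.

With probability at least $0.8$, at least half of the sets $S\in J$ are determining. The zero set of $\Delta_{\mathbf a}$ is then null, by the count in Proposition 1. The sums $a_S=\sum_{i\in S}a_i$, $S\in J$, are almost surely distinct. By (F2), there are therefore a constant $C$ and a Borel set $\mathcal A$ of probability at least $0.7$ such that, for $\mathbf a\in\mathcal A$,
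$$\operatorname{vol}\{\Delta_{\mathbf a}\le t\}\le Ct^{1/C}\ \text{ for all }t>0,\qquad C^{-1}\le|a_S-a_{S'}|\le C\ \text{ for }S\ne S'.\tag{8}$$
Set $\beta=C(n^2+2)$.

Let $y_S=x_*+T^{-1/2}a_S$ with $x_*$ uniform. For an integer $b\ge1$, let $v_S=R(y_S)/b$ and define the event
$$\mathcal E_{T,b}=\big\{\mathbf a\in\mathcal A,\ \ v\in[b^{-2},1]^J,\ \ \Delta_{\mathbf a}(v)\le20nN\,T^{-\beta}\big\}.$$

*Step 2: the event is unlikely for a random reward.* Fix $x_*$ and $\mathbf a\in\mathcal A$. Put $H(y)=\sum_{l\le d}\sin^2(\pi y_l)$. For large $T$, (8) gives $H(y_S-y_{S'})\ge4/(C^2T)$. The trigonometric polynomial
$$\prod_{S'\ne S}\frac{H(y-y_{S'})}{H(y_S-y_{S'})}$$
has degree below $n$ and coefficients $O(T^n)$. It equals 1 at $y_S$ and 0 at the other points.

Hence the evaluation map from the Fourier coefficients of degree below $n$ to $\mathbb R^J$ has a right inverse of norm $O(T^n)$. Those coefficients have positive variances and are independent of the rest. So the Gaussian vector $(\log R(y_S))_S$ has covariance at least a constant times $T^{-2n}\mathrm{Id}$, and density $O(T^{n^2})$. The same bound holds for the density of $v$ on $[b^{-2},1]^J$, with a constant depending on $b$. By (8),
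$$\Pr(\mathcal E_{T,b})=O(T^{n^2-\beta/C})=O(T^{-2}).$$
By Markov's inequality and the Borel–Cantelli lemma, almost surely, for every $b$,
$$\Pr(\mathcal E_{T,b}\mid R)<\tfrac12\quad\text{for all large }T.\tag{9}$$

*Step 3: a small error makes the event likely.* Almost surely $R$ is continuous and positive. Choose $b$ with $b^{-1}\le R\le b$, and suppose some GFlowNet has $\|P-Q\|<T^{-\beta}$.

The map $(x,a)\mapsto(x,y)$ is injective on $\{|a|_\infty<\sqrt T/2\}$. By the moment assumption, the remaining actions have probability $o(T^{-\beta})$ under both policies. Dividing (6) by $b\ge Z$ therefore gives, for large $T$, a function $u\ge0$ of mean at most 1 with
$$\mathbb E\big|u(x)f(\theta(x);a)-b^{-1}R(y)g(\vartheta(y);a)\big|\le2T^{-\beta}.$$
Here $x$ is uniform, $a\sim\lambda$ and $y=x+T^{-1/2}a$.

The graph has $nN$ edges. By Markov's inequality, their residuals sum to at most $20nN\,T^{-\beta}$ with probability at least $0.9$. Also, $u\le10|I|$ at all vertices of $I$ with probability at least $0.9$. Thus $\Pr(\mathcal E_{T,b}\mid R)\ge0.7-0.2=\tfrac12$, which contradicts (9) for large $T$. ∎

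### C.4 Theorem 4

We first note how flows give policies. Suppose positive functions $e_t(x,k)$ satisfy
$$\sum_ke_t(x,k)=\mu_{t-1}(x),\qquad\sum_ke_t(\tau_k^{-1}y,k)=\mu_t(y),\qquad\mu_0=1,\quad\mu_T=\rho.\tag{10}$$
Let the forward policy choose move $k$ with probability $e_t(x,k)/\mu_{t-1}(x)$. Let the backward policy undo move $k$ with probability $e_t(\tau_k^{-1}y,k)/\mu_t(y)$. The moves preserve $\nu$, so both $P$ and $Q$ have density
$$\prod_{t=1}^Te_t(x_{t-1},k_t)\Big/\prod_{t=1}^{T-1}\mu_t(x_t)$$
in the variables $(x_0,k_1,\dots,k_T)$. Hence $P=Q$.

*Part 1.* Write $\Omega=\Omega(R)$, $B=2e^\Omega$ and $\eta=1/B$. Since $e^{-\Omega}\le\rho\le e^\Omega$, we can write $\rho=\eta+(1-\eta)\rho'$, where $\rho'$ is a probability density with $B^{-1}\le\rho'\le B$. Let $T=2t$ as in the statement, so that $(1+h)^t\ge B$. We claim that
$$\rho'(A)\le\nu(\mathcal N^TA)\qquad\text{for every }A.\tag{11}$$

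If $\nu(\mathcal N^tA)\le1/2$, applying expansion $t$ times gives $\nu(\mathcal N^tA)\ge B\nu(A)\ge\rho'(A)$.

Otherwise, let $E$ be the complement of $\mathcal N^{2t}A$. The move set is closed under inverses, so $\mathcal N^tE$ is disjoint from $\mathcal N^tA$ and has measure below $1/2$. Expansion now gives
$$B\nu(E)\le\nu(\mathcal N^tE)\le\nu(A^c)\le B\rho'(A^c).$$
Taking complements proves (11).

For a word $\sigma\in\{1,\dots,K\}^T$, let $\tau_\sigma$ be the composite move. Consider the densities
$$\sum_\sigma w_\sigma\circ\tau_\sigma^{-1},\qquad w_\sigma\ge0,\quad\sum_\sigma w_\sigma=1.$$
They form a convex, weakly compact subset of $L^2(\nu)$. If $\rho'$ were not among them, the separation theorem would give $\varphi\in L^2$ with
$$\int\varphi\rho'\,d\nu>\int\max_\sigma\varphi\circ\tau_\sigma\,d\nu.$$
But $\{\max_\sigma\varphi\circ\tau_\sigma>c\}=\mathcal N^T\{\varphi>c\}$ for every real $c$. By (11), the maximum under $\nu$ stochastically dominates $\varphi$ under $\rho'$. This is a contradiction, so suitable weights $w_\sigma$ exist.

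Draw $x_0\sim\nu$, and then a word with probability $\eta K^{-T}+(1-\eta)w_\sigma(x_0)$. The endpoint has density $\rho$. Let $e_j(x,k)$ be the joint density of the state before step $j$ and the move made at that step. These functions satisfy (10).

The uniform component gives $e_j\ge\eta/K$, and (10) gives $\mu_j\le K^j$. All policy probabilities are therefore bounded away from zero, and their logarithms are bounded logits.

*Part 2.* If $\rho$ is realized at depth $T$, then
$$\rho(A)\le\nu(\mathcal N^TA)\le\nu(A)+TK^T\,\nu(\mathcal NA\setminus A).\tag{12}$$
The second inequality follows from the inclusion $\mathcal N^{j+1}A\setminus\mathcal N^jA\subset\mathcal N(\mathcal N^jA\setminus\mathcal N^{j-1}A)$.

If $h=0$, there are sets $A_n$ with $0<\nu(A_n)\le1/2$ and $\nu(\mathcal NA_n\setminus A_n)\le\nu(A_n)/n$. On the Banach space of bounded functions of mean zero, define
$$\ell_n(\varphi)=\frac n{\nu(A_n)}\int_{A_n}\varphi\,d\nu.$$
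Suppose that every reward with bounded logarithm is realized. Applying (12) to $\rho=1\pm\varphi/(2\|\varphi\|_\infty)$ shows that $\sup_n|\ell_n(\varphi)|<\infty$ for each $\varphi$. By the uniform boundedness principle, $\sup_n\|\ell_n\|<\infty$. This contradicts $\ell_n(\mathbf 1_{A_n}-\nu(A_n))\ge n/2$.

*Part 3.* Every forward policy has terminal density at most $K^T$. Let $R=e^\Omega$ on a set of measure $e^{-\Omega}$ and $R=1$ elsewhere. Then $Z\le2$, so $\|\rho\|_\infty\ge e^\Omega/2$. Thus $K^T\ge e^\Omega/2$. ∎

### C.5 Corollary 1

Let $k=\lfloor d/3\rfloor$, and split $3k$ coordinates into three blocks of length $k$. Let $A$ be the cyclic shift matrix of size $k$, and let $E$ be the projection on the first coordinate. For each ordered pair of distinct blocks $(y,y')$, take the moves
$$y\leftarrow y\pm y',\qquad y\leftarrow y\pm Ay',\qquad y\leftarrow y\pm Ey'.$$
This gives at most 36 moves. Use them on the first $3k$ coordinates and on the last $3k$ coordinates, and add the identity. The total is at most 73.

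Let $\mathcal R$ be the free ring on two generators. By the commutator relations, $\mathrm{EL}_3(\mathcal R)$ is generated by the elementary matrices whose off-diagonal entry is 1 or one of the two generators. Let $c_0$ be the constant in (F3) for this generating set. It does not depend on $d$.

The products $A^iEA^j$ give all matrix units, so sending the generators to $A$ and $E$ maps $\mathcal R$ onto the ring of integer $k\times k$ matrices. The image of $\mathrm{EL}_3(\mathcal R)$ then contains all elementary matrices between different blocks and, by commutators, those within a block. It is therefore $\mathrm{SL}_{3k}(\mathbb Z)$.

We obtain two representations on $L^2(\mathbb T^d)$. Every nonzero vector of $\mathbb Z^{3k}$ has an infinite orbit, so the projections $\Pi_1,\Pi_2$ onto their invariant functions are the averages over the first and last $3k$ coordinates. These two sets cover all coordinates, so $\Pi_1\Pi_2\varphi=\int\varphi\,d\nu$. By (F3),
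$$\Big\|\varphi-\int\varphi\,d\nu\Big\|\le\|\varphi-\Pi_1\varphi\|+\|\varphi-\Pi_2\varphi\|\le\frac2{c_0}\max_\tau\|\varphi\circ\tau-\varphi\|.$$
For $\varphi=\mathbf 1_S$ with $\nu(S)\le1/2$, squaring gives $\nu(S)/2\le8c_0^{-2}\,\nu(\mathcal NS\setminus S)$. Hence $h\ge c_0^2/16$, and Theorem 4 applies. ∎

### C.6 Theorem 5

Put $m_i(k)=e^{-2\pi\mathrm i\,k\cdot a_i}-1$, so that $4\|k\cdot a_i\|_{\mathbb Z}\le|m_i(k)|\le2\pi\|k\cdot a_i\|_{\mathbb Z}$.

*Sufficiency.* Assume (1). Define functions $\psi_i$ of mean zero by
$$\widehat\psi_i(k)=\frac{\overline{m_i(k)}\,\widehat\rho(k)}{\sum_l|m_l(k)|^2}\qquad(k\ne0).$$
The coefficients of $\rho$ decay faster than any power, and the multipliers grow at most polynomially. So the $\psi_i$ are smooth and real, and
$$\sum_i\big(\psi_i(x-a_i)-\psi_i(x)\big)=\rho(x)-1.$$

Let $\delta=\min\rho/(4m)$, choose $T>\max_i\|\psi_i\|_\infty/\delta$, and put $\mu_t=1+(t/T)(\rho-1)$. Set
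$$e_t(x,+a_i)=\delta+\psi_i(x)/T,\qquad e_t(x,-a_i)=\delta,$$
and assign the rest of $\mu_{t-1}(x)$ to the identity move. The rest is at least $\min\rho-3m\delta>0$. All these flows are smooth and positive, and the net inflow in one step is $(\rho-1)/T$. So (10) holds, and $R$ is realized with smooth logits.

*Necessity.* In each step the flows along the moves have total mass 1. A flow $e$ along $\pm a_i$ changes the $k$-th Fourier coefficient of the marginal by at most $\|e\|_1|m_i(k)|$. Every density reached in $T$ steps therefore satisfies
$$|\widehat\rho(k)|\le2\pi T\max_i\|k\cdot a_i\|_{\mathbb Z}\qquad(k\ne0).\tag{13}$$

If (1) fails, there are frequencies with $4\le|k_1|<|k_2|<\cdots$ and $\max_i\|k_n\cdot a_i\|_{\mathbb Z}\le|k_n|^{-2n}$. (If the maximum vanishes at some nonzero $k$, take its multiples.) The density
$$\rho(x)=1+\sum_{n\ge1}2^{-n-1}|k_n|^{-n}\cos(2\pi k_n\cdot x)$$
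is smooth and at least $1/2$. For every $T$, it violates (13) at $k_n$ when $n$ is large.

Finally, for uniform $a$, the event $\|k\cdot a\|_{\mathbb Z}<|k|^{-d-1}$ has probability at most $2|k|^{-d-1}$, which is summable over $k\ne0$. Also, $\|k\cdot a\|_{\mathbb Z}>0$ almost surely. By the Borel–Cantelli lemma, almost every $a$ satisfies (1). ∎
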